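# Short Proof of the Multiplier Rule for Benson Proper Efficiency with ic-Cone-Convexlike Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach obtained scalar and operator Lagrange multipliers for Benson properly efficient solutions of constrained set-valued problems in locally convex spaces. His assumptions are ic-cone-convexlikeness, a constraint qualification, and a compact base of the ordering cone. We prove this theorem by one separation of two convex sets, with no cone separation theorem, auxiliary problem, or calculus of generalized convex sets. The argument also covers weakly compact bases. It gives as well Sach's alternative theorem and his multiplier rules for weak efficiency (ordering cone with nonempty interior) and efficiency (pointed ordering cone).

**Key Words.** Set-valued maps, ic-cone-convexlikeness, alternative theorems, Lagrange multipliers, Benson proper efficiency.

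## 1. Introduction

Consider real locally convex spaces $Y$ and $Z$ and nonempty convex cones $D\subset Y$ and $E\subset Z$, with $D\neq\{0\}$ and $D\neq Y$. Let $F$ and $G$ be set-valued maps from a nonempty set $Q$ into $Y$ and $Z$, both with nonempty values. We study the problem

$$\text{(P)}\qquad \min\ F(x),\qquad \text{s.t. } x\in V:=\{x'\in Q: G(x')\cap(-E)\neq\emptyset\}.$$

Multiplier rules for (P) were proved in Refs. 1–2 under subconvexlikeness assumptions, for cones with interior points. Sach (Ref. 3) introduced ic-cone-convexlikeness in order to handle cones without such points. He derived an alternative theorem and three multiplier rules. The last and most involved of these, Theorem 3.3 of Ref. 3, concerns Benson proper efficiency and is our main subject. Later work compared the new notion with near cone-subconvexlikeness (Refs. 4–5) and applied it to approximate solutions (Ref. 6).

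The proof of Theorem 3.3 in Ref. 3 has four stages. First, $D$ is enlarged to a cone with interior points by the Dauer–Saleh cone separation theorem (Ref. 7). Second, an auxiliary problem is formed with this cone and a modified objective. Third, ic-cone-convexlikeness is transferred to that problem by a formula for the interior of a sum, which needs its own separation argument. Fourth, the rule for weak efficiency is applied, and its conclusions are carried back to $D$.

We show that all four stages can be avoided. Every nonempty convex set that misses the cone generated by $F(V)-y_0+D$, where $y_0$ is the value under study, directly yields a multiplier (Lemma 3.1). For weak efficiency and efficiency, this set is a single point. For Benson proper efficiency, it is a neighborhood of $-B$, where $B$ is a base of $D$. Since the ordering cone and the objective never change, there is no convexity property to transfer. The simplification lies in Theorem 3.3. The other proofs in Ref. 3 are already short, and we include those results because they follow from the same argument.

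Several ingredients are not new. Separation in the image space is classical (Ref. 8). Neighborhoods of a base underlie dilating cones (Ref. 9) and strict efficiency (see Ref. 10). A common treatment of several solution concepts is given in Ref. 11. The elementary computations in Lemma 3.1 and the standard rank-one operator in Lemma 3.2 follow the proof of Theorem 3.1 of Ref. 3. Our contribution is to separate the neighborhood of $-B$ from the original image cone, instead of building it into a new order.

We keep the conventions of Ref. 3. A cone is a set stable under multiplication by positive scalars, so it need not contain $0$, and

$$\operatorname{cone}A=\{\lambda a:\lambda>0,\ a\in A\}.$$

A convex cone is stable under addition. The cone $D$ is pointed if $D\cap(-D)\subset\{0\}$. A base of $D$ is a convex set $B\subset D$ with $0\notin\operatorname{cl}B$ and $\operatorname{cone}B=D\setminus\{0\}$. In the topological dual $Y^*$, we denote by $D^+$ the functionals that are nonnegative on $D$, and by $D^{+i}$ those that are positive on $D\setminus\{0\}$. The union of the values of a map $H$ is written $\operatorname{im}H$.

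Our theorems rest on two textbook facts about a real locally convex space.

**Lemma 1.1.** See Ref. 12, Theorem 3.4(a). If $M$ and $W$ are disjoint nonempty convex sets and $W$ is open, then there are a continuous linear functional $p^*$ and a number $\gamma$ such that

$$\langle p^*,m\rangle\le\gamma<\langle p^*,w\rangle,\qquad \forall m\in M,\ \forall w\in W.$$

**Lemma 1.2.** See Ref. 12, Theorem 1.10. If a compact set $A$ is disjoint from a closed set $A'$, then $(A+U)\cap A'=\emptyset$ for some open convex neighborhood $U$ of $0$.

**Remark 1.1.** A nonzero linear functional takes both signs in every neighborhood of any of its zeros. Hence, if it is nonnegative [resp. nonpositive] on an open set, it is positive [resp. negative] there.

## 2. Alternative for ic-Cone-Convexlike Set-Valued Maps

This section contains the only separation step of the proof. Let $K$ be a nonempty convex cone in a real locally convex space $P$. Let $H$ be a set-valued map from $Q$ into $P$ with nonempty values, and put

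$$S=\operatorname{cone}(\operatorname{im}H+K).$$

**Definition 2.1.** See Ref. 3. The map $H$ is ic-$K$-convexlike if $\operatorname{int}S$ is convex and $S\subset\operatorname{cl}\operatorname{int}S$.

Since $S\neq\emptyset$, this forces $\operatorname{int}S\neq\emptyset$.

**Theorem 2.1.** Let $H$ be ic-$K$-convexlike and let $M\subset P$ be nonempty and convex. Then exactly one of the following holds:

(a) $M\cap\operatorname{int}S\neq\emptyset$.

(b) There is $p^*\in K^+\setminus\{0\}$ such that $\langle p^*,m\rangle\le0\le\langle p^*,h\rangle$ for all $m\in M$ and $h\in\operatorname{im}H$.

**Proof.** If (a) fails, Lemma 1.1 gives $p^*\neq0$ and $\gamma$ with $p^*\le\gamma$ on $M$ and $p^*\ge\gamma$ on $\operatorname{cl}\operatorname{int}S\supset S$. For $h\in\operatorname{im}H$, $k\in K$, and $\lambda,\mu>0$, we have $\lambda h+\mu k\in S$, and so

$$\gamma\le\lambda\langle p^*,h\rangle+\mu\langle p^*,k\rangle.$$

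Letting $\lambda\to\infty$ gives $\langle p^*,h\rangle\ge0$. Letting $\mu\to\infty$ gives $\langle p^*,k\rangle\ge0$. Letting $\lambda,\mu\to0$ gives $\gamma\le0$. Thus (b) holds.

Conversely, if (b) holds, then $p^*\ge0$ on $S$. By Remark 1.1, $p^*>0$ on $\operatorname{int}S$, so (a) fails. □

**Remark 2.1.** The case $M=\{0\}$ is the alternative theorem of Ref. 3 (Theorem 2.2 there).

## 3. Multiplier Rules with ic-Cone-Convexlike Set-Valued Maps

Fix $x_0\in V$, $y_0\in F(x_0)$, and $z_0\in G(x_0)\cap(-E)$. Put

$$K=D\times E,\qquad C=\operatorname{cone}(F(V)-y_0+D).$$

The two factors of $K$ can be scaled independently, so $K^+=D^+\times E^+$.

**Definition 3.1.** As a solution of (P), the pair $(x_0,y_0)$ is called

(i) weakly efficient if $(F(V)-y_0)\cap(-\operatorname{int}D)=\emptyset$;

(ii) efficient if $(F(V)-y_0)\cap-(D\setminus\{0\})=\emptyset$;

(iii) Benson properly efficient if $\operatorname{cl}C\cap-(D\setminus\{0\})=\emptyset$.

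The following two hypotheses are those of Ref. 3.

**Assumption (A).** For some $\beta\in[0,1)$, the map

$$H_\beta(x)=(F(x)-y_0)\times(G(x)-\beta z_0),\qquad x\in Q,$$

is ic-$K$-convexlike.

**Condition (CQ).** $\operatorname{cl}\operatorname{cone}(\operatorname{im}G+E)=Z$.

**Definition 3.2.** A multiplier pair is a nonzero element $(y_0^*,z_0^*)$ of $D^+\times E^+$ such that

$$\langle y_0^*,y-y_0\rangle+\langle z_0^*,z\rangle\ge0,\qquad\forall x\in Q,\ \forall(y,z)\in F(x)\times G(x),\tag{1}$$

$$\langle z_0^*,z'\rangle=0,\qquad\forall z'\in G(x_0)\cap(-\operatorname{cl}E).\tag{2}$$

**Lemma 3.1.** Let (A) hold and let $N\subset Y$ be a nonempty convex set disjoint from $C$. Then there is a multiplier pair with $y_0^*\le0$ on $N$. If (CQ) holds, then $y_0^*\neq0$.

**Proof.** Let $S=\operatorname{cone}(\operatorname{im}H_\beta+K)$. We first check that

$$(u,0)\in S\ \Rightarrow\ u\in C.\tag{3}$$

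Write $u=\lambda(y-y_0+d)$ and $0=z-\beta z_0+e$, where $\lambda>0$, $x\in Q$, $(y,z)\in F(x)\times G(x)$, and $(d,e)\in K$. Then $-z=e+\beta(-z_0)\in E$. Hence $x\in V$ and $u\in C$.

By (3), the convex set $M=N\times\{0\}$ misses $S$. Theorem 2.1 gives a nonzero $(y_0^*,z_0^*)\in D^+\times E^+$ with $y_0^*\le0$ on $N$ and

$$\langle y_0^*,y-y_0\rangle+\langle z_0^*,z\rangle\ge\beta\langle z_0^*,z_0\rangle,\qquad\forall x\in Q,\ \forall(y,z)\in F(x)\times G(x).\tag{4}$$

At $(y_0,z_0)$, this reads $(1-\beta)\langle z_0^*,z_0\rangle\ge0$. So the right side of (4) is nonnegative, which proves (1).

For $z'\in G(x_0)\cap(-\operatorname{cl}E)$, inequality (1) at $(y_0,z')$ gives $\langle z_0^*,z'\rangle\ge0$, while $z_0^*\in E^+$ gives the reverse inequality. This proves (2).

Finally, if $y_0^*=0$, then $z_0^*\ge0$ on $\operatorname{im}G+E$ by (1). Under (CQ), it follows that $z_0^*\ge0$ on $Z$. Then $z_0^*=0$ as well, a contradiction. □

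Let $\mathcal L_+(E,D)$ denote the set of continuous linear maps $T:Z\to Y$ with $T(E)\subset D\cup\{0\}$ (see Remark 3.1). To such a map we associate the unconstrained problem

$$(\mathrm P_T)\qquad\min\ L(x,T):=F(x)+T(G(x)),\qquad\text{s.t. }x\in Q.$$

Its solutions are defined as in Definition 3.1, with $L(Q,T)=\bigcup_{x\in Q}L(x,T)$ in place of $F(V)$.

**Lemma 3.2.** Let $(y_0^*,z_0^*)$ be a multiplier pair such that $y_0^*$ is positive at some point of $D$. Then there is $T_0\in\mathcal L_+(E,D)$ such that

$$T_0(z')=0,\qquad\forall z'\in G(x_0)\cap(-\operatorname{cl}E),\tag{5}$$

$$y_0^*\ge0\quad\text{on } L(Q,T_0)-y_0.\tag{6}$$

In particular, $y_0=y_0+T_0(z_0)\in L(x_0,T_0)$.

**Proof.** Choose $d_0\in D$ with $\langle y_0^*,d_0\rangle=1$ and set $T_0(z)=\langle z_0^*,z\rangle d_0$. Since $z_0^*\in E^+$, we have $T_0\in\mathcal L_+(E,D)$. Condition (2) gives (5). Since $y_0^*\circ T_0=z_0^*$, condition (1) gives (6). □

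The next three theorems carry the same numbers as in Ref. 3. None of their proofs uses the other two.

**Theorem 3.1.** Let $\operatorname{int}D\neq\emptyset$, let (A) hold, and let $(x_0,y_0)$ be weakly efficient for (P). Then:

(i) A multiplier pair exists.

(ii) Under (CQ), there is one with $y_0^*\neq0$.

(iii) Under (CQ), there is $T_0\in\mathcal L_+(E,D)$ satisfying (5) such that $(x_0,y_0+T_0(z_0))$ is weakly efficient for $(\mathrm P_{T_0})$.

**Proof.** Fix $d\in\operatorname{int}D$. If $-d\in C$, then $y_0-y=d/\lambda+d'$ for some $y\in F(V)$, $\lambda>0$, and $d'\in D$. This point lies in $\operatorname{int}D$, contrary to weak efficiency. So Lemma 3.1 applies with $N=\{-d\}$ and gives (i) and (ii).

Under (CQ), $y_0^*>0$ on $\operatorname{int}D$ by Remark 1.1. Take $T_0$ from Lemma 3.2. By (6), the set $L(Q,T_0)-y_0$ misses $-\operatorname{int}D$, which is (iii). □

**Remark 3.1.** In Ref. 3, $\mathcal L_+(E,D)$ is defined by $T(E)\subset D$. The two definitions agree when $0\in D$. That condition is assumed in Theorem 3.3 of Ref. 3. It is also tacitly needed in Theorem 3.1(iii) there, because $-z_0\in E$ and $T_0(-z_0)=0$. Thus our convention loses nothing.

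**Theorem 3.2.** Let $D$ be pointed, let (A) hold, and let $(x_0,y_0)$ be efficient for (P). Then a multiplier pair exists. Under (CQ), it has $y_0^*\neq0$.

**Proof.** Fix $d\in D\setminus\{0\}$. If $-d\in C$, then $y_0-y=d/\lambda+d'$ for some $y\in F(V)$, $\lambda>0$, and $d'\in D$. This point lies in $D$ and is nonzero by pointedness, contrary to efficiency. Now apply Lemma 3.1 with $N=\{-d\}$. □

We come to the main theorem.

**Theorem 3.3.** Let $D$ have a compact base, let (A) and (CQ) hold, and let $(x_0,y_0)$ be Benson properly efficient for (P). Then:

(i) There is $(y_0^*,z_0^*)\in D^{+i}\times E^+$ satisfying (1) and (2).

(ii) There is $T_0\in\mathcal L_+(E,D)$ satisfying (5) such that $(x_0,y_0+T_0(z_0))$ is Benson properly efficient for $(\mathrm P_{T_0})$.

**Proof.** Let $B$ be a compact base of $D$. By proper efficiency, $-B$ misses $\operatorname{cl}C$. Lemma 1.2 gives an open convex set $N=-B+U$ that contains $-B$ and misses $C$. Lemma 3.1 gives a multiplier pair with $y_0^*\neq0$ and $y_0^*\le0$ on $N$. As $N$ is open, $y_0^*<0$ on $N$ by Remark 1.1. Hence $y_0^*>0$ on $\operatorname{cone}B=D\setminus\{0\}$, which proves (i).

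Take $T_0$ from Lemma 3.2. By (6) and continuity, $y_0^*$ is nonnegative on

$$\operatorname{cl}\operatorname{cone}(L(Q,T_0)-y_0+D).$$

It is negative on $-(D\setminus\{0\})$. These two sets are therefore disjoint, which proves (ii). □

**Remark 3.2.** Theorem 3.3 remains true if the base $B$ is only weakly compact. Indeed, with $S$ as in the proof of Lemma 3.1, put

$$C_0=\{u\in Y:(u,0)\in\operatorname{int}S\}.$$

To invoke Theorem 2.1, that proof needs only $N\cap C_0=\emptyset$. The set $C_0$ is convex by (A) and is contained in $C$ by (3). Thus $\operatorname{cl}C_0$ misses $-B$. It is also weakly closed, as is every closed convex set (Ref. 12, Theorem 3.12). Lemma 1.2, applied in the weak topology, gives a weakly open convex set $N\supset-B$ that misses $C_0$. This set is open in the original topology, and the rest of the proof is unchanged.

## References

1. Li, Z. F., *Benson Proper Efficiency in the Vector Optimization of Set-Valued Maps*, Journal of Optimization Theory and Applications, Vol. 98, pp. 623–649, 1998.
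2. Yang, X. M., Li, D., and Wang, S. Y., *Near-Subconvexlikeness in Vector Optimization with Set-Valued Functions*, Journal of Optimization Theory and Applications, Vol. 110, pp. 413–427, 2001.
3. Sach, P. H., *New Generalized Convexity Notion for Set-Valued Maps and Application to Vector Optimization*, Journal of Optimization Theory and Applications, Vol. 125, pp. 157–179, 2005.
4. Xu, Y. H., and Song, X. S., *The Relationship between ic-Cone-Convexness and Nearly Cone-Subconvexlikeness*, Applied Mathematics Letters, Vol. 24, pp. 1622–1624, 2011.
5. Zhou, Z. A., *The Relationship between Two Kinds of Generalized Convex Set-Valued Maps in Real Ordered Linear Spaces*, Abstract and Applied Analysis, Article 105617, 2013.
6. Suneja, S. K., and Sharma, M., *Strict Benson Proper-ε-Efficiency in Vector Optimization with Set-Valued Maps*, Yugoslav Journal of Operations Research, Vol. 25, pp. 387–395, 2015.
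7. Dauer, J. P., and Saleh, O. A., *A Characterization of Proper Minimal Points as Solutions of Sublinear Optimization Problems*, Journal of Mathematical Analysis and Applications, Vol. 178, pp. 227–246, 1993.
8. Giannessi, F., *Theorems of the Alternative and Optimality Conditions*, Journal of Optimization Theory and Applications, Vol. 42, pp. 331–365, 1984.
9. Borwein, J. M., and Zhuang, D., *Super Efficiency in Vector Optimization*, Transactions of the American Mathematical Society, Vol. 338, pp. 105–122, 1993.
10. Hu, X., Fang, Z., and Xiong, Y., *Strict Efficiency in Vector Optimization with Nearly Convexlike Set-Valued Maps*, Abstract and Applied Analysis, Article 570918, 2013.
11. Ha, T. X. D., *Optimality Conditions for Several Types of Efficient Solutions of Set-Valued Optimization Problems*, Nonlinear Analysis and Variational Problems, Edited by P. Pardalos, T. M. Rassias, and A. A. Khan, Springer, pp. 305–324, 2010.
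12. Rudin, W., *Functional Analysis*, 2nd Edition, McGraw-Hill, New York, NY, 1991.
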